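# Harmonic Interpolation Is the Only Consistent Pointwise Smoothing Rule for Transversal Hybrid Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hybrid optimal control problem can be smoothed by inserting a strip of width $\varepsilon$ at the guard and blending the two vector fields across it. The smoothed gradients are known to converge at a fixed, sufficiently regular input, but algorithms change the input along with $\varepsilon$. This paper determines which blending rules remain reliable in that situation, for transversal executions with finitely many jumps, none at the final time. The usual convex combination does not. We give a scalar problem with an affine cost whose relaxations have strict $L^\infty$-local minimizers converging to a non-stationary point. We then consider all smooth rules which depend only on the position in the strip and the values of the two fields. Those which are consistent on every problem are exactly the monotone harmonic rules, which interpolate the reciprocals of the normal speeds. Their gradients lie within $O(\varepsilon)$, in $L^1$, of the generalized gradient of the hybrid cost, locally uniformly over measurable inputs. The convex rule has the same guarantee when the ratio of the normal speeds is independent of the input, as in mechanical impacts.

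## 1. INTRODUCTION

Smoothing makes it possible to optimize over a hybrid system without choosing its sequence of jumps in advance. Westenbroek et al. (2021) glue the guard to its image under the reset and widen the seam to a thin strip. There they take a convex combination of the two vector fields, following Sotomayor and Teixeira (1996) and Westenbroek et al. (2018). Their main theorem concerns the convergence of the smoothed gradients at a fixed input. They propose it as the basis for algorithms in the framework of consistent approximations (Polak (2012)), and leave that step open.

Several earlier results point in the same direction. Stewart and Anitescu (2010) prove convergence of smoothed sensitivities for discontinuous differential equations. Haberkorn and Trélat (2011) give conditions under which optimal solutions of regularized hybrid problems converge, together with their adjoints. Polak's framework needs a different property: approximately stationary inputs, which may vary on the time scale of the strip, must accumulate only at stationary ones. The closest work is Westenbroek et al. (2019, Section 4.2), which argues that the convex rule has this property for piecewise-smooth systems. That argument uses uniform convergence of the gradients on $L^2$ balls. The example in Section 4.2 below shows that both the uniformity and the conclusion can fail.

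In non-smooth optimization, the property is usually derived from *gradient consistency*, meaning that limits of smoothed gradients are generalized gradients (Chen (2012), Burke et al. (2013)). Kanzow and Schwartz (2015) showed, for complementarity constraints, that guarantees for exact stationary points of a relaxation can be lost for approximate ones. Nonlinear blending rules have been studied for their effect on sliding motion (Novaes and Jeffrey (2015)), and harmonic means are classical in the homogenization of layered media. To our knowledge, blending rules have not been classified by the behavior of their gradients.

This paper gives such a classification for pointwise rules and transversal crossings away from the final time. Convergence at a fixed input which is continuous at its jump times holds for every rule. Consistency on all problems holds only for monotone harmonic rules (Theorems 1 and 2). Every other rule gives a gradient component of the wrong sign on some control-affine problem, however small $\varepsilon$ is. We also prove a sharp logarithmic lower bound on the stiffness that consistency requires (Theorem 3). Finally, we show that the convex rule is consistent for mechanical impacts (Corollary 1) but creates false minimizers in general (Theorem 4). All proofs are in the Appendix.

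**Preliminaries:** We write $\mathcal U=L^2([0,T],U)$. Limits, neighborhoods and distances refer to $L^2$ unless another norm is indicated. A gradient is a function which represents the directional derivatives in bounded directions. Covectors are rows. For a column $S=(r,s)\in\mathbb R\times\mathbb R^n$ we put
$$[S]=\begin{pmatrix} r&0\\ s&I_n\end{pmatrix}.$$
A *cutoff* is a smooth nondecreasing $\alpha\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

## 2. HYBRID SYSTEMS AND THEIR RELAXATIONS

### 2.1 Hybrid Dynamical Systems

We use the systems $\mathcal H=(D,U,f,G,R)$ of Westenbroek et al. (2021). The state follows $\dot\xi=f(\xi,u)$ in an $n$-manifold with boundary $D$, and jumps to $R(\xi)$ on reaching the guard $G$. We fix an initial state in $int(D)$, a horizon $T$, a running cost $\ell_r(\xi,u)$ and a terminal cost $\ell_f(\xi)$. A *problem* is a collection of such data satisfying the following assumptions.

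**Assumption 1.** The sets $G$ and $R(G)$ are disjoint open subsets of $\partial D$, and $R$ is a diffeomorphism between them.

**Assumption 2.** For every input value, $f$ points strictly out of $D$ along $G$ and strictly into $D$ along $R(G)$.

**Assumption 3.** The set $U\subset\mathbb R^m$ is compact and convex, and $f,\ell_r,\ell_f$ are smooth.

We append the accumulated running cost to the state as its last coordinate. The augmented state $x$ has the vector field $F=(f,\ell_r)$. The total cost is $\mathcal L(u)=\psi(x(T))$, where $\psi$ is $\ell_f$ plus the last coordinate.

### 2.2 Coordinates at the Guard

Near each jump point we fix collar coordinates $x=(p,y)\in\mathbb R\times\mathbb R^n$ on the glued manifold. Here $p\le0$ on the side of $G$, $p\ge0$ on the side of $R(G)$, and the reset is the identity on $\{p=0\}$. The last entry of $y$ is the accumulated cost.

Write $F_1=(a_1,b_1)$ and $F_2=(a_2,b_2)$ for the fields before and after the jump, each extended smoothly across $\{p=0\}$. By Assumption 2, they take values in $V=(0,\infty)\times\mathbb R^n$ near the guard. For a pair $W=(F_1,F_2)\in V^2$ define
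$$S(W)=(r,s)=\Big(\frac{a_2}{a_1},\ \frac{b_2-b_1}{a_1}\Big).$$
Then $[S(W)]$ is the saltation matrix (Hiskens and Pai (2000), Kong et al. (2024)) in these coordinates.

### 2.3 Smoothing Rules

**Definition 1.** A *(pointwise) rule* is a smooth map $\Phi=(A,B)\colon\mathbb R\times V^2\to V$ such that $\Phi(\sigma,F_1,F_2)$ equals $F_1$ for $\sigma\le0$ and $F_2$ for $\sigma\ge1$. The associated relaxed system inserts the strip $0\le p\le\varepsilon$ between the two sides and uses there the field
$$F^\varepsilon(p,y,u)=\Phi\big(p/\varepsilon,\ F_1(p,y,u),\ F_2(p-\varepsilon,y,u)\big).$$

The construction of Westenbroek et al. (2021) is the *convex rule*
$$\Phi=(1-\alpha(\sigma))F_1+\alpha(\sigma)F_2,$$
where $\alpha$ is a cutoff. It interpolates $dp/dt$ and $dy/dt$. The following rules interpolate $dt/dp$ and $dy/dp$ instead.

**Definition 2.** A rule is *harmonic* if
$$\frac1A=\omega\Big(\frac{1-\beta}{a_1}+\frac{\beta}{a_2}\Big),\qquad \frac BA=\omega\Big((1-\beta)\frac{b_1}{a_1}+\beta\frac{b_2}{a_2}\Big)+\gamma, \tag{1}$$
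where $\beta\in[0,1]$, $\omega>0$ and $\gamma\in\mathbb R^n$ are smooth functions of $\sigma$ alone. The triple $(\beta,\omega,\gamma)$ equals $(0,1,0)$ for $\sigma\le0$ and $(1,1,0)$ for $\sigma\ge1$. The rule is *monotone* if $\beta$ is nondecreasing.

The simplest choice, $\omega=1$ and $\gamma=0$, gives
$$\Phi=\frac{(1-\beta)\,a_2F_1+\beta\,a_1F_2}{(1-\beta)\,a_2+\beta\,a_1}. \tag{2}$$

## 3. OPTIMAL CONTROL

### 3.1 Generalized Gradients of the Hybrid Cost

Let $\mathcal U^\circ$ be the set of inputs whose execution has finitely many jumps, at times $0<\tau_1<\dots<\tau_N<T$, and lies in $int(D)$ at all other times. For $u\in\mathcal U^\circ$, let $x_j$ be the $j$-th jump point and put
$$W_j(v)=(F_1(x_j,v),F_2(x_j,v)),\qquad K_j=\operatorname{conv}\{S(W_j(v)):v\in U\}.$$

Given columns $\mathbf S=(S_1,\dots,S_N)$, solve along the execution
$$\lambda(T)=d\psi,\qquad \dot\lambda=-\lambda\,\partial_xF,\qquad \lambda(\tau_j^-)=\lambda(\tau_j^+)[S_j], \tag{3}$$
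and set $g[u;\mathbf S](t)=\lambda(t)\,\partial_uF(x(t),u(t))$. Note that $g$ is affine in each $S_j$ separately.

Call $u$ *regular* if it is continuous at its own jump times. At a regular input the classical formula holds:
$$\nabla\mathcal L(u)=g[u;\mathbf S],\qquad S_j=S(W_j(u(\tau_j))). \tag{4}$$
Some regularity is needed here. For example, a cost $\int_0^{\tau}u_2\,dt$, with $\tau$ controlled by $u_1$, has a kink when $u_2$ jumps at $\tau$. Following Clarke (1983), we define $\partial\mathcal L(u)$ as the closed convex hull of all limits of $\nabla\mathcal L(u_i)$ along regular inputs $u_i\to u$.

**Lemma 1.** The set $\mathcal U^\circ$ is open in $\mathcal U$, and $\mathcal L$ is continuous on it. For $u\in\mathcal U^\circ$,
$$\partial\mathcal L(u)=\operatorname{conv}\{g[u;\mathbf S]:S_j\in K_j\text{ for all }j\}.$$
This set is compact and depends continuously on $u$ in the Hausdorff distance.

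### 3.2 Gradients of the Relaxed Costs

Let $\mathcal L^\varepsilon$ be the cost of the relaxed system. Near a point of $\mathcal U^\circ$ and for small $\varepsilon$, relaxed trajectories end outside the strip, so the terminal cost inside the strip plays no role.

A *profile* is a measurable map $W(\cdot)\colon[0,1]\to V^2$ with values in a compact set. Its *effective saltation* is $S^\Phi[W(\cdot)]=(z(1),\eta(1))$, where
$$z'=\frac{\partial_\sigma A}{A}\,z,\qquad \eta'=\frac{\partial_\sigma B}{A}\,z,\qquad (z,\eta)(0)=(1,0). \tag{5}$$
The coefficients are evaluated at $(\sigma,W(\sigma))$, and $\partial_\sigma$ acts only on the first argument.

**Lemma 2.** Let $\Phi$ be any rule and let $\bar u\in\mathcal U^\circ$ have $N$ jumps. There are a neighborhood $\mathcal N$ of $\bar u$ and constants $C,\varepsilon_0>0$ such that the following hold for $u\in\mathcal N$ and $\varepsilon<\varepsilon_0$.

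1. The relaxed trajectory crosses the strip $N$ times, once in each window $I_j=[\tau_j(u)-C\varepsilon,\tau_j(u)+C\varepsilon]$, and $|\mathcal L^\varepsilon(u)-\mathcal L(u)|\le C\varepsilon$.
2. Let $t_j(\sigma)$ be the time at which $p=\varepsilon\sigma$ during the $j$-th crossing, and let $S_j^\varepsilon=S^\Phi[W_j(u(t_j(\cdot)))]$. Then $|\nabla\mathcal L^\varepsilon(u)-g[u;\mathbf S^\varepsilon]|$ is at most $C\varepsilon$ off the windows and at most $C$ on them.

On any interval where the profile is constant, (5) shows that
$$z/A\quad\text{and}\quad \eta-zB/A\quad\text{are constant.} \tag{6}$$
Hence $S^\Phi[W]=S(W)$ for a constant profile. At a regular input, the profiles in Lemma 2 converge uniformly to constants, so $\nabla\mathcal L^\varepsilon(u)\to\nabla\mathcal L(u)$. This is the conclusion of (Westenbroek et al., 2021, Theorem 1), and it holds for every rule. The rules differ on non-constant profiles.

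**Lemma 3.** For a harmonic rule and any profile, there is a weight $w$, with the same sign as $\beta'$ at each point, such that
$$S^\Phi[W(\cdot)]=\int_0^1S(W(\sigma))\,w(\sigma)\,d\sigma,\qquad \int_0^1w\,d\sigma=1 .$$

Thus a monotone harmonic strip averages true saltation matrices, whatever the input does inside it.

### 3.3 Consistent Approximations

**Theorem 1.** Let $\Phi$ be a monotone harmonic rule. For any problem and any $\bar u\in\mathcal U^\circ$ there are a neighborhood $\mathcal N$ of $\bar u$ and constants $C,\varepsilon_0>0$ such that, for all $u\in\mathcal N$ and $\varepsilon<\varepsilon_0$,
$$\operatorname{dist}_{L^1}\big(\nabla\mathcal L^\varepsilon(u),\partial\mathcal L(u)\big)\le C\varepsilon,\qquad \operatorname{dist}_{L^2}\big(\nabla\mathcal L^\varepsilon(u),\partial\mathcal L(u)\big)\le C\sqrt\varepsilon .$$
Moreover, the limits of $\nabla\mathcal L^{\varepsilon_i}(u_i)$ along $u_i\to\bar u$ and $\varepsilon_i\to0$ have closed convex hull exactly $\partial\mathcal L(\bar u)$.

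To relate this to algorithms, define the nonpositive optimality functions
$$\theta^\varepsilon(u)=\min_{\tilde u\in\mathcal U}\langle\nabla\mathcal L^\varepsilon(u),\tilde u-u\rangle,\qquad \theta(u)=\max_{g\in\partial\mathcal L(u)}\ \min_{\tilde u\in\mathcal U}\langle g,\tilde u-u\rangle .$$
An input is *stationary* when the relevant function vanishes. By Lemma 1, $\theta$ is continuous on $\mathcal U^\circ$. The next lemma shows that it vanishes at local minimizers there.

**Lemma 4.** If $u\in\mathcal U^\circ$ and $\theta(u)<0$, then there is $\tilde u\in\mathcal U$ with $\mathcal L(u+t(\tilde u-u))\le\mathcal L(u)+t\,\theta(u)/2$ for all small $t>0$.

Lemma 2 gives locally uniform convergence of the costs on $\mathcal U^\circ$. The remaining requirement for consistent approximations in (Polak, 2012, Section 3.3) is condition (c) of our main result.

**Theorem 2.** Fix $n\ge1$ and a rule $\Phi$. The following are equivalent, where (b)–(d) are required for every problem of dimension $n$ and all sequences $u_i\to u\in\mathcal U^\circ$ and $\varepsilon_i\to0$.

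- (a) $\Phi$ is a monotone harmonic rule.
- (b) $\operatorname{dist}(\nabla\mathcal L^{\varepsilon_i}(u_i),\partial\mathcal L(u))\to0$.
- (c) $\limsup_i\theta^{\varepsilon_i}(u_i)\le\theta(u)$.
- (d) If $\theta^{\varepsilon_i}(u_i)\to0$, then $\theta(u)=0$.

If (a) fails, then (b)–(d) fail on a control-affine problem with two inputs and one jump.

Consistency has a price when the normal speeds vary widely. For convex and harmonic rules, $A$ depends only on $(\sigma,a_1,a_2)$. For these rules and $\rho>2$, put
$$\kappa_\Phi(\rho)=\int_0^1\frac{d\sigma}{A(\sigma,1,1)}\ \cdot\ \sup\big\{|\partial_\sigma A|:\ \sigma\in[0,1],\ a_1,a_2\in[1/\rho,1]\big\}.$$
This is the delay caused by the strip at unit speed, multiplied by the stiffness in the normal direction. The factors of $\varepsilon$ cancel. The convex rule has $\kappa_\Phi(\rho)\le\max\alpha'$ for every $\rho$.

**Theorem 3.** Every rule satisfying the conditions of Theorem 2 has $\kappa_\Phi(\rho)\ge\frac19\log(\rho/2)$. Conversely, for each $\rho>2$ and each cutoff $\alpha$, some monotone rule of the form (2) has $\kappa_\Phi(\rho)\le8(\max\alpha')\log(1+\rho)$.

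## 4. APPLICATIONS

We now return to the convex rule.

### 4.1 Mechanical Systems with Impacts

For the convex rule, (5) reads $z'=(r-1)w$ and $\eta'=sw$, where $w=\alpha'z/(1-\alpha+\alpha r)\ge0$. Thus
$$S^\Phi[W(\cdot)]=(1,0)+\int_0^1\big(S(W(\sigma))-(1,0)\big)\,w\,d\sigma. \tag{7}$$
This is an average of true saltations whenever the mass $M=\int_0^1w\,d\sigma$ equals one. The possible error in the mass does not depend on the cutoff.

**Proposition 1.** For the convex rule with any cutoff, a profile with $r\in[r_-,r_+]$ satisfies
$$1-\frac{r_+-r_-}{(1+\sqrt{r_+})^2}\ \le\ M\ \le\ 1+\frac{r_+-r_-}{(1+\sqrt{r_-})^2}.$$
Both bounds are attained by profiles with one switch.

**Corollary 1.** Consider a problem in which $a_2/a_1$ is independent of the input at each point of the guard. On this problem, the convex rule satisfies the conclusions of Theorem 1 and conditions (b)–(d) of Theorem 2.

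Suppose that the boundary is defined by a configuration constraint and the inputs are forces. Then both normal speeds are functions of the state alone, and the hypothesis holds. The bouncing ball and the biped of Westenbroek et al. (2021) have this form. Wherever Assumptions 1–3 hold for those models, their relaxations are therefore consistent on $\mathcal U^\circ$.

### 4.2 An Affine Cost with False Minimizers

Our examples are *two-mode problems*. Such a problem is specified by smooth maps $F_1,F_2\colon U\to V$, a covector $\lambda^+$ with last entry $1$, and a horizon $T>1/\min a_1$. The state starts at $(p,y)=(-1,0)$ and follows $F_1(u)$ until $p=0$. It then follows $F_2(u)$, and the cost is $\lambda^+x(T)$.

These are problems in the sense of Section 2.1. Take $D=[0,\Lambda]\times\mathbb T^{n-1}$, which embeds in $\mathbb R^n$, with reset $(\Lambda,\zeta)\mapsto(0,\zeta)$ and initial state $(\Lambda-1,0)$. Use $F_1$ over $[\Lambda-2,\Lambda]$, use $F_2$ over $[0,\Lambda-3]$, and interpolate smoothly between them. If $\Lambda$ and the torus are large, no trajectory reaches the interpolation region or wraps around the torus by time $T$. The terminal cost can then be chosen linear on the reachable set. For these problems $\mathcal U^\circ=\mathcal U$.

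Now take $n=1$, $U=[0,1]$, $T=2$, $\lambda^+=(0,1)$ and
$$a_1=1+u,\qquad b_1=u-6(1+u),\qquad a_2=4+4u-6u^2,\qquad b_2=u. \tag{8}$$
Both speeds are at least $1$. Since $\int_0^{\tau_1}a_1\,dt=1$ for every input,
$$\mathcal L(u)=\int_0^2u\,dt-6 .$$
The gradient is identically $1$, and the only stationary input is $u=0$.

**Theorem 4.** Relax (8) by the convex rule with any cutoff and any $\varepsilon\in(0,1)$. Choose $\sigma_*$ with $\alpha(\sigma_*)=1/3$, put $t_\varepsilon=(1+\varepsilon\sigma_*)/2$, and let $u^\varepsilon$ be the indicator function of $[0,t_\varepsilon]$. Then
$$\nabla\mathcal L^\varepsilon(u^\varepsilon)\le-1\ \text{ on }[0,t_\varepsilon),\qquad \nabla\mathcal L^\varepsilon(u^\varepsilon)=1\ \text{ on }(t_\varepsilon,2].$$
Consequently, $u^\varepsilon$ is exactly stationary for $\mathcal L^\varepsilon$ and is a strict local minimizer in the $L^\infty$ norm. Yet $\mathcal L(u^\varepsilon)>\min\mathcal L+\frac12$, and the limit of $u^\varepsilon$ as $\varepsilon\to0$ has $\theta=-\frac12$.

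The gradient has the wrong sign on the whole arc before the strip, and $u^\varepsilon$ is a fixed point of the projected gradient method for every step size. Under rule (2), the same problem has $B=u-6(1-\beta)A$. Hence $\mathcal L^\varepsilon=\mathcal L-6\varepsilon\int_0^1(1-\beta)\,d\sigma$, and the relaxed gradient is exact.

## 5. DISCUSSION

For transversal crossings, convergence of gradients at a fixed input extends to consistency on all problems precisely for monotone harmonic rules. Passing from the convex rule to (2) changes only the blending weights. The classification concerns pointwise rules, so it does not cover constructions which use derivatives of the fields or are tailored to one problem. The condition $\theta=0$ allows every saltation in $K_j$ and is weaker than the hybrid maximum principle. However, Theorem 1 shows that no smaller closed convex set contains all limiting gradients. Jumps at the final time, grazing and time discretization are not treated here.

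## APPENDIX. PROOFS

### A.1 Trajectory Estimates

Fix $\bar u\in\mathcal U^\circ$. Choose compact coordinate boxes about its jump points on which $a_1,a_2,A\ge a_*>0$ for all input values and all small $\varepsilon$. The fields are bounded there, uniformly in $\varepsilon$. Choose disjoint intervals $J_j$ centered at $\tau_j(\bar u)$. Take them so short that any trajectory which starts $J_j$ near the execution of $\bar u$ stays in the $j$-th box throughout $J_j$. Outside these intervals, that execution stays in a compact subset of $int(D)$.

Compare two such trajectories, each hybrid or relaxed, with inputs $u$ and $\tilde u$. Let $d$ be their distance at the start of $J_j$ plus $\|u-\tilde u\|_{L^1}$, with $\varepsilon$ added if either is relaxed. Gronwall's inequality for $F_1$ and the bound $a_1\ge a_*$ show that they reach $p=0$ at times and points $O(d)$ apart. Crossing the strip takes time at most $\varepsilon/a_*$ and changes $y$ by $O(\varepsilon)$. Both trajectories then follow $F_2$, so they end $J_j$ at distance $O(d)$. Between the intervals, Gronwall's inequality applies to $F$.

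Induction on $j$ gives a neighborhood $\mathcal N$ of $\bar u$ with two properties. First, every execution has $N$ jumps, and $\tau_j$, $x_j$ and $\mathcal L$ are Lipschitz in $u$ for the $L^1$ norm. Second, part 1 of Lemma 2 holds, and the hybrid and relaxed trajectories with the same input are $O(\varepsilon)$ apart off the windows. All constants are uniform on $\mathcal N$.

### A.2 Proof of (4) and Lemma 1

Perturb a regular input by $h\,\delta u$, with $\delta u$ bounded. If the variation arriving at $\tau_j$ is $\delta x=(\delta p,\delta y)$, the jump time moves by $-h\,\delta p/a_1+o(h)$. Between the old and new jump times, the fields equal $F_i(x_j,u(\tau_j))+o(1)$. The outgoing variation is therefore $\delta x+(F_2-F_1)\delta p/a_1=[S_j]\delta x$. Passing to the adjoint gives (4).

Openness and the continuity of $\mathcal L$ follow from A.1. If $u_i\to u$ and $\mathbf S_i\to\mathbf S$, then the jump times converge and the coefficients of (3) converge in $L^1$. The adjoints are thus bounded and converge at every time other than the $\tau_j$. Since $\partial_uF$ converges in $L^2$, the map $(u,\mathbf S)\mapsto g[u;\mathbf S]$ is continuous into $L^2$.

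By (4) and compactness of $U$, every limit of gradients along regular inputs tending to $u$ belongs to
$$\Gamma(u)=\{g[u;\mathbf S]:S_j=S(W_j(v_j)),\ v_1,\dots,v_N\in U\}.$$
Conversely, fix $v_1,\dots,v_N$ and a small $\delta>0$. Modify $u$ successively at each jump, applying $v_j$ while the modified execution moves from $p=-\delta$ to $p=\delta$. The result is regular and differs from $u$ on a set of measure at most $2N\delta/a_*$. Letting $\delta\to0$ shows that every element of $\Gamma(u)$ is such a limit.

The set $\Gamma(u)$ is compact, lies in a finite-dimensional space and varies continuously with $u$. The same is then true of $\partial\mathcal L(u)=\operatorname{conv}\Gamma(u)$. Since $g$ is affine in each $S_j$, this hull contains $g[u;\mathbf S]$ whenever every $S_j\in K_j$. ∎

### A.3 Proof of Lemma 2

Only part 2 remains. We have $\nabla\mathcal L^\varepsilon=\lambda^\varepsilon\partial_uF^\varepsilon$, where $\dot\lambda^\varepsilon=-\lambda^\varepsilon\partial_xF^\varepsilon$ and $\lambda^\varepsilon(T)=d\psi$. During the $j$-th crossing the state is within $O(\varepsilon)$ of $x_j$. With $e=(1,0,\dots,0)$ and $\sigma=p/\varepsilon$, it follows that
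$$\partial_xF^\varepsilon=\varepsilon^{-1}\,\partial_\sigma\Phi(\sigma,W_j(u))\,e+O(1),\qquad \dot\sigma=\varepsilon^{-1}\big(A(\sigma,W_j(u))+O(\varepsilon)\big).$$
The change of variable $t\mapsto\sigma$ is bi-Lipschitz. In the new variable, the state transition matrix solves
$$X'=\Big(\frac{\partial_\sigma\Phi}{A}\,e+O(\varepsilon)\Big)X,\qquad X(0)=I,$$
with uniformly bounded coefficients. Without the error term, the solution is $[(z,\eta)]$ by (5). Hence $X(1)=[S_j^\varepsilon]+O(\varepsilon)$.

The rest of $I_j$ has length $O(\varepsilon)$ and bounded coefficients. So both $\lambda^\varepsilon$ and the solution of (3) with $\mathbf S=\mathbf S^\varepsilon$ are carried backward across $I_j$ by matrices of the form $[S^\varepsilon_j]+O(\varepsilon)$. Off the windows, their coefficients and terminal values differ by $O(\varepsilon)$, by A.1. Backward induction shows that the two adjoints are uniformly bounded and differ by $O(\varepsilon)$ off the windows. Finally, $\partial_uF^\varepsilon$ is uniformly bounded, and off the windows it differs from $\partial_uF$ along the execution by $O(\varepsilon)$. Enlarging $C$ completes the proof. ∎

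### A.4 Proof of Lemma 3

Put $\Delta=(1-\beta)r+\beta>0$. Then (1) reads
$$A=\frac{a_2}{\omega\Delta},\qquad B=b_1+\frac\beta\Delta(b_2-b_1)+\gamma A .$$
Since $\partial_\sigma\Delta=\beta'(1-r)$ and $\partial_\sigma(\beta/\Delta)=\beta'r/\Delta^2$, we obtain
$$\frac{\partial_\sigma A}{A}=-\frac{\omega'}{\omega}+\frac{\beta'(r-1)}{\Delta},\qquad \frac{\partial_\sigma B}{A}=\frac{\omega\beta's}{\Delta}+\gamma'+\gamma\,\frac{\partial_\sigma A}{A}. \tag{9}$$

Set $Z=\omega z>0$, $Y=\eta-\gamma z$ and $w=\beta'Z/\Delta$. Then $(Z,Y)=(z,\eta)$ at both endpoints, and (5) becomes
$$Z'=(r-1)w,\qquad Y'=sw .$$
Although $r$ is only measurable, we have the identity
$$\big((1-\beta)Z\big)'=-\Delta w+(1-\beta)(r-1)w=-w .$$
It gives $\int w=1$. Therefore $Z(1)=1+\int(r-1)w=\int rw$ and $Y(1)=\int sw$. ∎

### A.5 Proof of Theorem 1 and Lemma 4

By Lemma 3, $S_j^\varepsilon\in K_j$. Lemma 1 then gives $g[u;\mathbf S^\varepsilon]\in\partial\mathcal L(u)$, and Lemma 2 gives both estimates. By continuity of $\partial\mathcal L$, every limit of $\nabla\mathcal L^{\varepsilon_i}(u_i)$ lies in $\partial\mathcal L(\bar u)$. Conversely, $\nabla\mathcal L^\varepsilon\to\nabla\mathcal L$ at regular inputs, so a diagonal sequence reaches each element of $\Gamma(\bar u)$. This proves Theorem 1.

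For Lemma 4, the set $\partial\mathcal L(u)$ is compact and convex, and $\mathcal U$ is weakly compact and convex. The minimax theorem gives $\tilde u\in\mathcal U$ with $\langle g,\tilde u-u\rangle\le\theta(u)$ for all $g\in\partial\mathcal L(u)$. Take any monotone harmonic rule. By Theorem 1 and Lemma 1,
$$\langle\nabla\mathcal L^\varepsilon(u+t(\tilde u-u)),\tilde u-u\rangle\le\theta(u)/2$$
whenever $t$ and $\varepsilon$ are below a fixed threshold. Integrate in $t$ and let $\varepsilon\to0$. ∎

### A.6 Proof of Theorem 2

Theorem 1 and Lemma 1 show that (a) implies (b). The map $(g,u)\mapsto\min_{\tilde u}\langle g,\tilde u-u\rangle$ is continuous and $\partial\mathcal L(u)$ is compact, so (b) implies (c). Since $\theta\le0$, (c) implies (d). We deduce (a) from (d) in three steps, using only control-affine problems with two inputs and one jump.

**Step 1: for a piecewise constant profile with two values $W^0,W^1$, the effective saltation lies on the segment from $S^0=S(W^0)$ to $S^1=S(W^1)$.**

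Suppose that its effective saltation $S^*$ does not. Then there are a covector $\lambda^+$ and a number $\nu$ such that $\lambda^+S^*-\nu$ has one strict sign, while $\lambda^+S^0-\nu$ and $\lambda^+S^1-\nu$ have the other. After a small perturbation and a rescaling, the last entry of $\lambda^+$ is $1$.

Write $W^k=(F_1^k,F_2^k)$. Consider the two-mode problem with this $\lambda^+$, with $U=[0,1]^2$, and with
$$F_1(v)=(1-v_1)F_1^0+v_1F_1^1+v_2\,(1,0,\dots,0,-\nu),\qquad F_2(v)=(1-v_1)F_2^0+v_1F_2^1 .$$
Before the jump, the second component of $g[u;S]$ is the constant $\lambda^+S-\nu$. Let $S(v)$ be the saltation for the input value $v$. Since $a_1S=(a_2,b_2-b_1)$ is linear in the pair of fields,
$$a_1(v)\big(\lambda^+S(v)-\nu\big)=(1-v_1)\,a_1^0(\lambda^+S^0-\nu)+v_1\,a_1^1(\lambda^+S^1-\nu).$$
By Lemma 1, the second component of every generalized gradient before the jump is therefore bounded away from zero, with the sign opposite to $\lambda^+S^*-\nu$.

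Define $u^\varepsilon$ along the relaxed trajectory as follows.

- Before the strip, use a constant $v^-$ which minimizes the affine function $v\mapsto\lambda^+[S^*]F_1(v)$ on $U$.
- In the strip, use the values $(0,0)$ and $(1,0)$ so as to reproduce the profile.
- After the strip, use a constant $v^+$ which minimizes $v\mapsto\lambda^+F_2(v)$ on $U$.

Because $F_1$ and $F_2$ do not depend on the state, the relaxed adjoint is exactly $\lambda^+$ after the strip and $\lambda^+[S^*]$ before it. Only the time spent in the strip contributes to $\theta^\varepsilon(u^\varepsilon)$, and the gradient is bounded there. Thus $\theta^\varepsilon(u^\varepsilon)=O(\varepsilon)$.

The inputs $u^\varepsilon$ converge to the input $u$ which equals $v^-$ before its jump and $v^+$ after it. The value $v_2^-\in\{0,1\}$ minimizes $(\lambda^+S^*-\nu)v_2$. Let $\tilde u$ be $u$ with $v_2^-$ replaced by $1-v_2^-$ before the jump. Then $\langle g,\tilde u-u\rangle$ is bounded above by a negative constant for all $g\in\partial\mathcal L(u)$. So $\theta(u)<0$, contradicting (d).

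**Step 2: the rule is harmonic.**

Fix $\sigma_0\in(0,1)$ and define
$$\pi(W)=\frac{A(\sigma_0,W)}{a_1}>0,\qquad h(W)=\frac{B(\sigma_0,W)-b_1}{a_1}.$$
Take the profile equal to $W$ before $\sigma_0$ and to $\hat W$ after it, and mark quantities evaluated at $\hat W$ with hats. By (6), $(z,\eta)(\sigma_0)=(\pi,h)$. A second use of (6), together with Step 1, gives
$$\Big(\frac{\pi\hat r}{\hat\pi},\ h+\frac{\pi}{\hat\pi}(\hat s-\hat h)\Big)=(1-t)(r,s)+t(\hat r,\hat s) \tag{10}$$
for some $t\in[0,1]$.

If $\hat r=r$, the first component gives $\hat\pi=\pi$. If also $\hat s=s$, the second gives $\hat h=h$. Thus $\pi=\pi(r)$ and $h=h(r,s)$.

Now fix $r\ne\hat r$. The first component of (10) determines $t$ from $r$ and $\hat r$ alone. With $c_1=t/\pi(r)$, the second component becomes
$$\frac{h(r,s)-(1-c_1\pi(r))s}{\pi(r)}=\frac{h(\hat r,\hat s)-(1-c_1\pi(\hat r))\hat s}{\pi(\hat r)} .$$
The vectors $s$ and $\hat s$ range independently over $\mathbb R^n$, so both sides equal a constant $\gamma$. Hence, for all $s$,
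$$h(r,s)=(1-c_1\pi(r))s+\pi(r)\gamma, \tag{11}$$
and the same identity holds at $\hat r$. The identity at $r$ determines $(c_1,\gamma)$ from $r$ alone, and the identity at $\hat r$ determines it from $\hat r$ alone. Since $r\ne\hat r$ are arbitrary, $(c_1,\gamma)$ depends on neither.

Dividing the first component of (10) by $\pi$ now gives $\hat r(1/\hat\pi-c_1)=r(1/\pi-c_1)$. Call this constant $c_2$, so that
$$1/\pi=c_1+c_2/r .$$
Because $\pi>0$ for all $r>0$, the numbers $c_1,c_2$ are nonnegative and not both zero. Substituting into $A=a_1\pi$ and $B=b_1+a_1h$, and using (11), we find
$$\frac1A=\frac{c_1}{a_1}+\frac{c_2}{a_2},\qquad \frac BA=c_1\frac{b_1}{a_1}+c_2\frac{b_2}{a_2}+\gamma .$$
This is (1) with $\omega=c_1+c_2$ and $\beta=c_2/\omega$. By Definition 1, the formula also holds for $\sigma_0\notin(0,1)$, with the required end values. The coefficients are smooth in $\sigma_0$, since they can be read off from $1/A$ and $B/A$ at two fixed pairs with different $r$.

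**Step 3: the rule is monotone.**

Suppose that $\beta'<0$ on an interval. Choose $W^0,W^1$ with $S^0\ne S^1$, and let the profile equal $W^1$ on that interval and $W^0$ elsewhere. By Lemma 3, its effective saltation is $(1-t)S^0+tS^1$ with $t<0$. This contradicts Step 1. ∎

### A.7 Proof of Theorem 3

Let $Q$ be the supremum in the definition of $\kappa_\Phi$, so that $\kappa_\Phi=Q\int_0^1\omega\,d\sigma$. Taking $a_1=a_2=1$ gives $A=1/\omega$, and hence $|\omega'|/\omega\le Q\omega$.

At a point where $\beta\in[1/\rho,1/2]$, take $a_1=1$ and $a_2=\beta(\sigma)$. Then $\Delta=\beta(2-\beta)$ and $A\ge1/(2\omega)$, so (9) gives
$$\frac{\beta'}{3\beta}\le\frac{\beta'(1-\beta)}{\beta(2-\beta)}\le\frac QA+\frac{|\omega'|}{\omega}\le3Q\omega .$$
Integrating over these points yields $\log(\rho/2)\le9\kappa_\Phi(\rho)$.

For the upper bound, use (2) with the cutoff $\beta$ defined by
$$\log\frac{\beta+1/\rho}{1-\beta+1/\rho}=(2\alpha-1)\log(1+\rho).$$
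Here $A(\sigma,1,1)=1$. With $d=(1-\beta)a_2+\beta a_1$, we have $|\partial_\sigma A|\le\beta'a_1a_2/d^2$. If $\beta\le1/2$, then $a_2/d\le2$ and $a_1/d\le\min(1/\beta,\rho)\le2/(\beta+1/\rho)$. The case $\beta\ge1/2$ is symmetric. Therefore
$$|\partial_\sigma A|\le4\beta'\Big(\frac1{\beta+1/\rho}+\frac1{1-\beta+1/\rho}\Big)=8\alpha'\log(1+\rho).\qquad∎$$

### A.8 Proof of Proposition 1 and Corollary 1

Let $\mu$ be a $C^1$ function of $\alpha\in[0,1]$ with $\mu(1)=0$, and put
$$E(\alpha,r)=\mu'(\alpha)(1-\alpha+\alpha r)+\mu(\alpha)(r-1)+1 .$$
Then $\frac{d}{d\sigma}(\mu(\alpha)z)+w=wE$, so
$$M=\mu(0)+\int_0^1wE\,d\sigma .$$
The function $E$ is affine in $r$, with slope $(\alpha\mu)'$.

Given $r_0,r_1>0$, set
$$\alpha_*=\frac1{1+\sqrt{r_1}},\qquad M_0=2\alpha_*+\alpha_*^2(r_0-1)=1+\frac{r_0-r_1}{(1+\sqrt{r_1})^2},$$
and choose
$$\mu(\alpha)=\frac{M_0-\alpha}{1-\alpha+\alpha r_0}\quad(\alpha\le\alpha_*),\qquad \mu(\alpha)=\frac{1-\alpha}{1-\alpha+\alpha r_1}\quad(\alpha\ge\alpha_*). \tag{12}$$
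Both expressions equal $\alpha_*$ at $\alpha_*$.

On the first interval $E(\alpha,r_0)=0$, and $(\alpha\mu)'$ has the sign of $M_0-2\alpha-\alpha^2(r_0-1)$. This expression is decreasing and vanishes at $\alpha_*$, so it is nonnegative. On the second interval $E(\alpha,r_1)=0$, and $(\alpha\mu)'$ has the sign of $(1-\alpha)^2-\alpha^2r_1\le0$. Both one-sided values of $(\alpha\mu)'$ vanish at $\alpha_*$, so $\mu$ is $C^1$.

The choice $(r_0,r_1)=(r_+,r_-)$ therefore gives $E\le0$ for $r\in[r_-,r_+]$, and hence $M\le M_0$. The choice $(r_0,r_1)=(r_-,r_+)$ gives $E\ge0$, and hence $M\ge M_0$. In both cases, equality holds when $r=r_0$ for $\alpha<\alpha_*$ and $r=r_1$ afterwards. This proves the proposition.

Under the hypothesis of Corollary 1, each profile in Lemma 2 has constant $r$. Thus $M=1$, and (7) gives $S_j^\varepsilon\in K_j$. This inclusion is the only special property of the rule used to prove Theorem 1 and to deduce (b)–(d) from it. ∎

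### A.9 Proof of Theorem 4

Every relaxed trajectory leaves the strip by time $1+\varepsilon<T$. Since $a_1(1)=a_2(1)=2$, the trajectory of $u^\varepsilon$ reaches $p=\varepsilon\sigma_*$ at time $t_\varepsilon$. Before that time $r=1$ and $\alpha\le1/3$. After it, $r=4$ and $\alpha\ge1/3$. Throughout, $s=6$.

Take (12) with $(r_0,r_1)=(1,4)$, which gives $\alpha_*=1/3$ and
$$\mu=\tfrac23-\alpha\quad(\alpha\le\tfrac13),\qquad \mu=\frac{1-\alpha}{1+3\alpha}\quad(\alpha\ge\tfrac13).$$
The relaxed adjoint is $(\lambda_p,1)$, where $\lambda_p(T)=0$ and
$$\dot\lambda_p=-\varepsilon^{-1}\alpha'a_1\big((r-1)\lambda_p+6\big).$$
Along the trajectory, $\dot\alpha=\varepsilon^{-1}\alpha'a_1(1-\alpha+\alpha r)$. The identity $E=0$ therefore shows that $\lambda_p=6\mu(\alpha)$. Hence
$$\nabla\mathcal L^\varepsilon(u^\varepsilon)=\lambda_p\,\partial_uA+\partial_uB=6\mu\big(1-\alpha+\alpha(4-12u^\varepsilon)\big)+1-6(1-\alpha).$$
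Before $t_\varepsilon$ this equals $-1-18\alpha(2-3\alpha)\le-1$. After $t_\varepsilon$ it equals $1$.

Let $\tilde u\in\mathcal U$ and $\delta=\tilde u-u^\varepsilon$. Then $\delta\le0$ before $t_\varepsilon$ and $\delta\ge0$ after it, so
$$\langle\nabla\mathcal L^\varepsilon(u^\varepsilon),\delta\rangle\ge\|\delta\|_{L^1}.$$
In particular, $\theta^\varepsilon(u^\varepsilon)=0$.

For fixed $\varepsilon$, the field $F^\varepsilon$ has bounded first and second derivatives. The variational equations then bound the second derivative of $t\mapsto\mathcal L^\varepsilon(u^\varepsilon+t\delta)$ on $[0,1]$ by $C_\varepsilon\|\delta\|_{L^2}^2\le C_\varepsilon\|\delta\|_{L^\infty}\|\delta\|_{L^1}$. It follows that
$$\mathcal L^\varepsilon(\tilde u)\ge\mathcal L^\varepsilon(u^\varepsilon)+\tfrac12\|\delta\|_{L^1}\qquad\text{whenever }\|\delta\|_{L^\infty}\le1/C_\varepsilon .$$

Finally, $\mathcal L(u^\varepsilon)-\min\mathcal L=t_\varepsilon>\frac12$. The inputs $u^\varepsilon$ converge to the indicator function of $[0,\frac12]$. Since $\partial\mathcal L\equiv\{1\}$, this limit has $\theta=-\frac12$. ∎
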